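\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\def\hole{\bullet}
\def\depth{\mathtt{d}}
\def\tr{\mathtt{r}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\bT{\mathbb{T}}
\newcommand\pair[1]{\langle{#1}\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A short analysis of learning cover context-free grammars
from structural data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cover of a context-free grammar with respect to $\ell$ is a grammar with
the same structural descriptions up to depth $\ell$. Marin and Istrate showed
that their algorithm $LA^\ell$ learns such a cover from structural membership
and equivalence queries, in time polynomial in the size of the
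counterexamples and the number $n$ of states of a minimal cover tree
automaton. We give a short, self-contained proof of this theorem for the same
algorithm. The proof counts pairwise separated terms in the observation
table. It keeps the bound of $n$ failed equivalence queries and does not
depend on the order in which the table is repaired.
\end{abstract}

\section{Introduction}

Angluin's algorithm $L^*$ \cite{Ang} learns regular languages from membership
and equivalence queries, and it has a very short analysis: each repair of the
observation table increases the number of distinct rows, which cannot exceed
the number of states of the target. Sakakibara \cite{Sak} carried the
algorithm and its analysis over to context-free grammars (CFGs) that are
presented through the shapes of their derivation trees.

When only inputs up to a given size matter, a much smaller automaton may
suffice. Such \emph{cover automata} were studied by C\^ampeanu, S\^antean and
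Yu \cite{CSY}, and Ipate \cite{Ipa} showed how to learn them. Marin and
Istrate \cite{MI} joined the two lines of work in an algorithm $LA^\ell$ for
trees of depth at most $\ell$. Their main result is that it learns a cover
grammar in time polynomial in $n$, the number of states of a minimal cover
tree automaton, and $m$, the largest size of a counterexample. Their proof,
the only one we know, takes twelve lemmas, six theorems and five corollaries.

In this paper we prove the same result with four short lemmas and three
counting arguments. Two changes account for the saving. First, we count the
repairs of the table one depth at a time, by means of sets of pairwise
separated terms. Such a set stays separated as the table grows, so we need
not follow the changing representatives, minimal distinguishing contexts and
ordered tuples of \cite[Sect.~5]{MI}. Second, we bound the number of
equivalence queries by one induction that compares two tables directly
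(Lemma~\ref{key}). It replaces \cite[Thms.~1 and 2]{MI}, which show that the
hypothesis agrees with the whole table and then compare it with every other
small automaton that does.

Section~\ref{prelim} fixes the notation, and Sect.~\ref{exact} explains why
the classical analysis does not apply. Section~\ref{cover} presents the
algorithm and the four lemmas. Section~\ref{analysis} does the counting and
ends with the main result, Theorem~\ref{main}. Proofs not given on the spot
are in the appendix. No result of \cite{MI} is assumed.

\section{Preliminaries}
\label{prelim}

\subsection*{Terms and contexts}
Let $\Sigma$ be a set of $p$ terminals, and let $\sigma$ be a symbol with a
finite nonempty set $ar(\sigma)$ of positive ranks, the largest being $d$. A
\emph{term} is a terminal or an expression $\sigma(t_1,\ldots,t_k)$, where
$k\in ar(\sigma)$ and the \emph{children} $t_i$ are terms. The \emph{depth}
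$\depth(t)$ is the height of $t$ as a tree, terminals having depth $0$. The
\emph{size} of $t$ is its number of internal nodes.

A \emph{context} $C$ is a term with one leaf replaced by the hole $\hole$.
Its \emph{hole depth} $\depth_\hole(C)$ is the distance from the root to the
hole. Filling the hole with a term or context $u$ gives $C[u]$, and
\begin{equation}\label{dep}
\depth(C[u])=\max\{\depth(C),\ \depth_\hole(C)+\depth(u)\}.
\end{equation}
For a set $M$ of terms and a set $F$ of contexts we put
\[
M_{[j]}:=\{t\in M\mid\depth(t)\le j\},\qquad
F_{\pair{h}}:=\{C\in F\mid\depth_\hole(C)\le h\}.
\]

\subsection*{Structural descriptions and cover context-free grammars}
The \emph{structural descriptions} of an $\epsilon$-free CFG are the terms
obtained from its derivation trees by relabelling every internal node with
$\sigma$. We fix an unknown $\epsilon$-free CFG $G_U$, its set $K$ of
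structural descriptions, and an integer $\ell\ge1$. An $\epsilon$-free CFG is
a \emph{cover CFG} if its structural descriptions of depth at most $\ell$ are
exactly the members of $K_{[\ell]}$. For every term $t$ of depth at most
$\ell$, let $T(t):=1$ if $t\in K$ and $T(t):=0$ otherwise.

\subsection*{Cover tree automata}
A \emph{deterministic tree automaton} $\cA$ has a finite set $\cQ$ of states,
a set $\cQ_{\mathtt f}\subseteq\cQ$ of final states, and a transition
$\delta(q_1,\ldots,q_k)\in\cQ$ for all $k\in ar(\sigma)$ and
$q_i\in\cQ\cup\Sigma$. Put $\delta^*(a):=a$ for $a\in\Sigma$, and
\[
\delta^*(\sigma(t_1,\ldots,t_k)):=\delta(\delta^*(t_1),\ldots,\delta^*(t_k)).
\]
The language of $\cA$ is $\cL(\cA):=\{t\mid\delta^*(t)\in\cQ_{\mathtt f}\}$.
If $\cL(\cA)_{[\ell]}=K_{[\ell]}$, then $\cA$ is a \emph{deterministic cover
tree automaton} (DCTA). One exists because $K_{[\ell]}$ is finite. Throughout,
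$n$ is the least number of states of a DCTA, and a DCTA with $n$ states is
\emph{minimal}.

The grammar $G(\cA)$ has a production $q\to q_1\ldots q_k$ for each
transition $\delta(q_1,\ldots,q_k)=q$. When $q$ is final, it also has the
production $\mathtt S\to q_1\ldots q_k$, where $\mathtt S$ is a new start
symbol. Its structural descriptions are exactly the members of $\cL(\cA)$
\cite[Prop.~3.6]{Sak}. Thus $G(\cA)$ is a cover CFG if and only if $\cA$ is a
DCTA.

\section{Learning context-free grammars}
\label{exact}

Sakakibara's algorithm $LA$ learns the whole of $K$. It keeps a table whose
rows are terms $s$, whose columns are contexts $C$, and whose entries say
whether $C[s]\in K$. Having equal entries is an equivalence relation on the
rows, and the number of classes measures progress.

Under a depth bound, the entry for $C[s]$ is missing when $C[s]$ is too deep.
Agreement on the available entries is no longer transitive, since one deep
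term may agree with two shallow terms that disagree with each other. In place
of the number of classes we shall use the largest number of terms that
disagree pairwise.

\section{Learning cover context-free grammars}
\label{cover}

The learner knows $\Sigma$, $ar(\sigma)$ and $\ell$, and may put two kinds of
question to a teacher.
\begin{enumerate}
\item A \emph{structural membership query} asks for $T(t)$, where
$\depth(t)\le\ell$.
\item A \emph{structural equivalence query} asks whether a grammar $G$ is a
cover CFG. If it is not, the teacher returns a \emph{counterexample}: a term
of depth at most $\ell$ that is a structural description of exactly one of
$G$ and $G_U$.
\end{enumerate}

\subsection{The observation table}
An \emph{observation table} $\bT=(S,E)$ is given by
\begin{itemize}
\item a nonempty set $S$ of terms of depths between $1$ and $\ell$, which is
\emph{subterm closed}: the children of its members lie in $S\cup\Sigma$;
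\item a set $E$ of contexts of depth at most $\ell$, with $\hole\in E$.
\end{itemize}
Its \emph{rows} are the terms $\sigma(s_1,\ldots,s_k)$ of depth at most
$\ell$ with all $s_i\in S\cup\Sigma$. In particular, the members of $S$ are
rows. For each row $x$ and each $C\in E$ with $\depth(C[x])\le\ell$, the
table stores $T(C[x])$. We write $\sigma_\hole\pair S$ for the set of
contexts $\sigma(s_1,\ldots,\hole,\ldots,s_k)$ whose other children lie in
$S\cup\Sigma$.

\subsection{The similarity relation}

\begin{definition}[separation, width]
A context $C$ \emph{separates} two terms $s,t$ if $C[s]$ and $C[t]$ have
depth at most $\ell$ and $T(C[s])\ne T(C[t])$. A set $F$ of contexts
separates $s,t$ if one of its members does. A set of terms is
\emph{$F$-separated} if $F$ separates any two distinct members. The
\emph{width} $w(M,F)$ is the largest size of an $F$-separated subset of $M$.
\end{definition}

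The width cannot decrease when $M$ or $F$ grows.

\begin{lemma}\label{bound}
If all terms in $M$ have positive depth, then $w(M,F)\le n$.
\end{lemma}
\begin{proof}
If $s$ and $t$ reach the same state of a minimal DCTA, then so do $C[s]$ and
$C[t]$, for any $C$. Hence no context separates $s$ and $t$.
\end{proof}

Given a table, call two terms \emph{similar}, written $s\sim t$, if $E$ does
not separate them. We handle this relation through a chain of equivalence
relations. For $0\le j\le\ell$ and arbitrary terms $s,t$, define
\[
s\equiv_j t\quad\text{iff}\quad\depth(s),\depth(t)\le j\ \text{ and }\
T(C[s])=T(C[t])\text{ for all }C\in E_{\pair{\ell-j}}.
\]
By \eqref{dep}, these values of $T$ are defined, and the following facts are
immediate.
\begin{itemize}
\item[(S1)] $\equiv_j$ is an equivalence relation on the terms of depth at
most $j$. If $s\equiv_i t$ and $i\le j\le\ell$, then $s\equiv_j t$.
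\item[(S2)] If $j=\max\{\depth(s),\depth(t)\}\le\ell$, then $s\sim t$ if and
only if $s\equiv_j t$.
\end{itemize}

\subsection{Consistency and closedness}

\begin{definition}[defects]
A \emph{consistency defect} is a context $D=C[C_1]$, with $C\in E$ and
$C_1\in\sigma_\hole\pair S$, that separates two members of $S$ not separated
by $E_{\pair{\depth_\hole(D)}}$. A \emph{closedness defect} is a row $x$ that
is similar to no member of $S_{[\depth(x)]}$. The table is \emph{consistent},
respectively \emph{closed}, if it has no defect of the corresponding kind.
\end{definition}

These are the two conditions tested by the algorithm of \cite{MI}.

\begin{lemma}\label{cong}
Let the table be consistent, $k\in ar(\sigma)$ and $0\le j<\ell$. Suppose
that for each $i\le k$ either $s_i=t_i\in\Sigma$, or $s_i,t_i\in S$ and
$s_i\equiv_j t_i$. Then
$\sigma(s_1,\ldots,s_k)\equiv_{j+1}\sigma(t_1,\ldots,t_k)$.
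\end{lemma}

\subsection*{The automaton $\cA(\bT)$}
Fix an order on $\Sigma$. Extend it to a total order $\prec$ on terms by
comparing first their depths and then, lexicographically, their lists of
children. The \emph{representative} $\tr(x)$ of a term $x$ is the
$\prec$-least member of $S$ similar to $x$, if there is one. Let
$\cQ:=\{\tr(s)\mid s\in S\}$.

\begin{lemma}\label{rep}
In a closed table, every row $x$ has a representative, and it satisfies
$\tr(x)\in\cQ$ and $\tr(x)\equiv_{\depth(x)}x$. The set $\cQ$ is
$E$-separated, and $|\cQ|=w(S,E)$.
\end{lemma}

For a closed and consistent table $\bT$, the automaton $\cA(\bT)$ has the
states $\cQ$, the final states $\{q\in\cQ\mid T(q)=1\}$, and the transitions
\[
\delta(q_1,\ldots,q_k):=\tr(\sigma(q_1,\ldots,q_k)).
\]
If $\sigma(q_1,\ldots,q_k)$ is a row, this value is in $\cQ$ by
Lemma~\ref{rep}. Otherwise the term has depth $\ell+1$ and is similar to
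every term. The value is then the least member of $S$, which represents
itself and so is in $\cQ$.

The next lemma is the heart of the proof. It says that a counterexample
cannot be absorbed without increasing the width.

\begin{lemma}\label{key}
Let $\bT=(S,E)$ be closed and consistent, and let $\bT'=(S',E')$ be a
consistent table with $S\subseteq S'$ and $E\subseteq E'$. If
$w(S',E')=w(S,E)$, then $\cA(\bT)$ accepts a term $t\in S'$ if and only if
$T(t)=1$.
\end{lemma}

\subsection*{The $LA^\ell$ algorithm}
Whenever $S$ or $E$ changes below, the missing entries of the table are
filled in by membership queries.
\begin{tabbing}
\quad\=\quad\=\kill
ask whether the grammar without productions is a cover CFG\\
{\bf if} it is {\bf then} output it and halt\\
$S:=$ the subterms of positive depth of the counterexample;
$E:=\{\hole\}$\\
{\bf loop}\\
\>{\bf if} there is a consistency defect {\bf then} add one to $E$\\
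\>{\bf else if} there is a closedness defect {\bf then} add one to $S$\\
\>{\bf else}\\
\>\>ask whether $G(\cA(\bT))$ is a cover CFG\\
\>\>{\bf if} it is {\bf then} output it and halt\\
\>\>add to $S$ the subterms of positive depth of the counterexample
\end{tabbing}
A term counts as its own subterm. Each step leaves $(S,E)$ an observation
table; in particular, a context that separates two terms has depth at most
$\ell$.

The pseudocode in \cite{MI} also prescribes an order in which to look for
defects. We allow any order, so its runs are among ours. We read that
pseudocode as its own comments require, so that the table is closed and
consistent at each query in the loop: the consistency search for a given $C$
is repeated until it finds nothing, and the closedness search includes the
rows whose children are all terminals.

\section{Algorithm analysis}
\label{analysis}

Fix a run of the algorithm. A step that adds a defect is a \emph{failed
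closedness check} or a \emph{failed consistency check}. Let $m$ be the
largest size of a counterexample in the run, or $0$ if there is none. It is
finite, because only finitely many terms have depth at most $\ell$.

\subsection{Failed closedness checks}

\begin{theorem}\label{closed}
A run has at most $n(m+n)$ failed closedness checks.
\end{theorem}
\begin{proof}
Two added defects of equal depth are separated, since the earlier one is in
$S$ when the later one is found. By Lemma~\ref{bound}, at most $n$ defects
are added at each depth.

For each depth $j>m$ that occurs in $S$ during the run, let $x_j$ be the
first term of depth $j$ to enter $S$. It is too deep to come from a
counterexample, so it is a defect. As $S$ is subterm closed, all earlier
members of $S$ have depth less than $j$, and are therefore separated from
$x_j$. So the terms $x_j$ are pairwise separated, and there are at most $n$
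of them. Hence at most $m+n$ depths occur.
\end{proof}

This is all that the main theorem needs, because the counterexamples may
contribute $mn$ terms to $S$ anyway. For completeness we also recover the
sharper count of \cite[Thm.~3]{MI}.

\begin{proposition}\label{sharp}
If each failed closedness check adds a defect of least depth, then a run has
at most $n(n+1)/2$ such checks.
\end{proposition}

The proof of \cite[Lemma~9]{MI} relies on this choice of defect too. The
pseudocode there orders the defects $C_1[s]$ only by $\depth(s)$, and that is
not enough for the sharper count.

\begin{example}
Let $\Sigma=\{a,b\}$, $ar(\sigma)=\{3\}$ and $6\le m\le\ell$. Let $K$ consist
of the terms whose first child is $b$, so that $n=2$. Only $\hole$ can
separate terms of positive depth, so every table is consistent. Put $u_0:=a$
and $u_j:=\sigma(a,a,u_{j-1})$. After the first counterexample
$\sigma(b,a,u_{m-1})$, the defects $\sigma(b,u_1,u_j)$ can be added in the
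order $j=m-2,\ldots,1$. Each has among its children a terminal and the
shallowest member of $S$. This gives $m-2>n(n+1)/2$ failed checks.
\end{example}

\subsection{Failed consistency checks}

Adding a defect of hole depth $h$ increases $w(S,E_{\pair h})$, and leaves it
between $h+1$ and $n$. This gives the bound of \cite[Thm.~5]{MI}.

\begin{theorem}\label{consistent}
A run has at most $n(n-1)/2$ failed consistency checks, and every context in
$E$ has hole depth less than $n$.
\end{theorem}

\subsection{Failed structural equivalence queries}

\begin{theorem}\label{queries}
Every run halts, after at most $n$ failed structural equivalence queries.
\end{theorem}
\begin{proof}
Let $(S,E)$ and $(S',E')$ be the tables at two successive equivalence queries
in the loop. Then $S'$ contains a term on which the first automaton errs, so
$w(S',E')>w(S,E)$ by Lemma~\ref{key}. These widths lie between $1$ and $n$,
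so the loop asks at most $n$ such queries. By Theorems~\ref{closed} and
\ref{consistent}, each failed query is followed by another query. Hence the
last one succeeds. At most $n-1$ queries fail in the loop, and at most one
before it.
\end{proof}

\subsection{Space and time complexity}

As in \cite{MI}, the degree of the polynomial depends on $d$, and an access
to the table counts as one step. A term can be exponentially large in its
depth, so we store terms with shared subterms, as in \cite{MW}: a member of
$S$ is one node with pointers to its children. The time bound below includes
the cost of writing every membership query in this form. If $\ell$ is a
constant, as in \cite{MI}, the queried terms have bounded size even without
sharing.

\begin{theorem}\label{main}
Algorithm $LA^\ell$ outputs a cover CFG of $G_U$. The output is the grammar
without productions if $K_{[\ell]}=\emptyset$, and otherwise it is $G(\cA)$
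for a minimal DCTA $\cA$. Put $B:=mn+n^2+p$. The algorithm asks at most $n+1$
structural equivalence queries and $O(n^2B^d)$ structural membership queries.
Its table takes space $O(n^2B^d)$, and it runs in time $O(n^2B^{d+2})$. The
implied constants depend only on $d$.
\end{theorem}
\begin{proof}
By Theorem~\ref{queries}, the algorithm halts within $n+1$ equivalence
queries, with a grammar that the teacher has accepted. The first query
succeeds exactly when $K_{[\ell]}=\emptyset$. Otherwise the last automaton
$\cA(\bT)$ is a DCTA. It has $w(S,E)\le n$ states by Lemmas~\ref{rep} and
\ref{bound}, so it is minimal.

Theorems~\ref{closed}--\ref{queries} give $|S|\le mn+n(m+n)$ and
$|E|\le n^2$, and show that the loop is executed $O(B)$ times. So there are
$O(B^d)$ rows, $O(B^{d-1})$ contexts in $\sigma_\hole\pair S$, and
$O(n^2B^d)$ entries. Each entry $T(C[x])$ is asked for once. The query has
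$O(B)$ nodes: fewer than $n$ above the hole of $C$, the root of $x$, and
members of $S\cup\Sigma$.

It remains to carry out one iteration in $O(n^2B^{d+1})$ steps. For each row
$x$ and each $s\in S$, scan $E$ to find the least hole depth of a context
separating them, if there is one. This reveals the closedness defects. It
also gives the representatives, once $S$ has been sorted, depth by depth, in
$O(B^2)$ steps. To find a consistency defect, try all $O(n^2B^{d+1})$ choices
of $C\in E$, $C_1\in\sigma_\hole\pair S$ and $s,t\in S$. Each takes constant
time, because $C[C_1]$ separates $s,t$ exactly when $C_1[s]$ and $C_1[t]$ are
rows separated by $C$. Finally, writing the grammar takes $O(B^d)$ steps, and
merging a counterexample into $S$ from the leaves upwards takes $O(mB)$.
\end{proof}

For fixed $d$, the time bound obtained in \cite[Sect.~5.4]{MI} for the
consistency checks alone is $O(n^5B^{d+2})$. So nothing has been lost.

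\section{Conclusions and acknowledgments}

Algorithm $LA^\ell$ can be analysed in almost the same way as $L^*$, with the
width of the table in the role of the number of distinct rows. The order of
the repairs affects neither its correctness nor its polynomial running time.

The algorithm, with its table, similarity relation and representatives, is
due to Marin and Istrate \cite{MI}, who build on Ipate \cite{Ipa}. Our
Lemmas~\ref{cong} and \ref{rep} are versions of their Lemmas 2--6.
Lemma~\ref{key} keeps from their Theorem 2 the idea of assigning two
representatives to one term, and the descent in the proof of
Proposition~\ref{sharp} is that of their Lemma 9. Lemma~\ref{bound} is the
standard lower bound by pairwise dissimilar inputs \cite{DS,CSY}. Grading
similarity by length is familiar from work on minimal cover automata for
words \cite{CGH,JM}. The exchange step in the proof of
Theorem~\ref{consistent} uses the property known as weak co-transitivity of
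apartness \cite{VGRW}. The contribution of this paper is the counting in
Theorems~\ref{closed} and \ref{consistent}, and the direct comparison of two
tables in Lemma~\ref{key}.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{cong}}
Since $\equiv_{j+1}$ is transitive, we may change one child at a time. So
consider $C_1[s]$ and $C_1[t]$, both of depth at most $j+1$, where
$C_1\in\sigma_\hole\pair S$, $s,t\in S$ and $s\equiv_j t$. Suppose that some
$C\in E_{\pair{\ell-j-1}}$ separates them. Then $C[C_1]$ has hole depth at
most $\ell-j$ and separates $s,t$, whereas $E_{\pair{\ell-j}}$ does not. So
$C[C_1]$ is a consistency defect, a contradiction.\qed

\section{Proof of Lemma \ref{rep}}
Let $x$ be a row of depth $j$. By closedness, $\tr(x)$ exists and has depth
at most $j$, so $\tr(x)\equiv_j x$ by (S2). If a member $s\prec\tr(x)$ of $S$
were similar to $\tr(x)$, then (S2) and (S1) would give
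$s\equiv_j\tr(x)\equiv_j x$. Hence $s\sim x$, against the choice of $\tr(x)$.
So $E$ separates $\tr(x)$ from every smaller member of $S$. It follows that
$\tr(x)=\tr(\tr(x))\in\cQ$, and that $\cQ$ is $E$-separated.

If $s,t\in S$ have the same representative $q$, then
$s\equiv_j q\equiv_j t$ for $j=\max\{\depth(s),\depth(t)\}$, and so
$s\sim t$. Thus $\tr$ maps every $E$-separated subset of $S$ injectively into
$\cQ$, and $|\cQ|=w(S,E)$.\qed

\section{Proof of Lemma \ref{key}}
Primed relations refer to $\bT'$. They imply the unprimed ones, because
$E\subseteq E'$. By Lemma~\ref{rep} and the hypothesis, the state set $\cQ$
of $\cA(\bT)$ is a largest $E'$-separated subset of $S'$. So for each
$t\in S'$ we can choose $f(t)\in\cQ$ with $t\sim' f(t)$. Put $f(a):=a$ for
$a\in\Sigma$. We show by induction on $j=\depth(t)$ that every $t\in S'$
satisfies
\begin{equation}\label{ind}
t\equiv_j\delta^*(t)\qquad\text{and}\qquad t\equiv'_j f(t).
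\end{equation}
As $\hole\in E$, the first relation gives $T(t)=T(\delta^*(t))$, which proves
the lemma.

Let $t=\sigma(t_1,\ldots,t_k)$. A terminal child is fixed by both $f$ and
$\delta^*$. For any other child, the induction hypothesis and (S1) give
$t_i\equiv'_{j-1}f(t_i)$ and
$f(t_i)\equiv_{j-1}t_i\equiv_{j-1}\delta^*(t_i)$. Therefore
\[
t\ \equiv'_j\ \sigma(f(t_1),\ldots,f(t_k))
\ \equiv_j\ \sigma(\delta^*(t_1),\ldots,\delta^*(t_k))
\ \equiv_j\ \delta^*(t).
\]
The three steps use Lemma~\ref{cong} in $\bT'$, Lemma~\ref{cong} in $\bT$,
and Lemma~\ref{rep} with (S1). This proves the first relation in \eqref{ind}.

Let $e:=\max\{j,\depth(f(t))\}$. By (S2) we have $t\equiv'_e f(t)$, so it
remains to show that $e=j$. If $e>j$, then $f(t)$ has depth $e$ and differs
from $\delta^*(t)$, whose depth is at most $j$. But
$f(t)\equiv_e t\equiv_e\delta^*(t)$, so these two members of $\cQ$ are
similar by (S2). This contradicts Lemma~\ref{rep}.\qed

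\section{Proof of Proposition \ref{sharp}}
Consider the table just before a defect $x$ of depth $j$ is added. It is
consistent and has no closedness defect of depth less than $j$. Call
$y\in S\cup\{x\}$ \emph{reduced} if it is similar to no shallower member of
$S$. The term $x$ is reduced.

A reduced term $y$ of depth $i+1$, where $1\le i<j$, has a reduced child of
depth $i$. Otherwise, replace each child of depth $i$ by a similar, shallower
member of $S$. This gives a row $z$ of depth at most $i$, and
$y\equiv_{i+1}z$ by (S2) and Lemma~\ref{cong}. Since $z$ is not a defect,
$z\equiv_i s$ for some $s\in S$. Then $y\equiv_{i+1}s$, so $y$ is similar to
the shallower term $s$, a contradiction.

Hence there are reduced terms of all depths $1,\ldots,j$, and they form an
$E$-separated set. Label $x$ with $(j,v)$, where $v$ is the value of
$w(S_{[j]},E)$ just after $x$ is added. Then $1\le j\le v\le n$. This width
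never decreases, and adding $x$ increases it, because $x$ is separated from
all of $S_{[j]}$. So the labels are distinct, and there are at most
$n(n+1)/2$ of them.\qed

\section{Proof of Theorem \ref{consistent}}
Write $w_h:=w(S,E_{\pair h})$. This number lies between $1$ and $n$, and it
is nondecreasing both in $h$ and in time.

We claim that adding a defect $D$ of hole depth $h$ increases $w_h$. Let
$F:=E_{\pair h}$ before the addition, and let $s,t\in S$ be separated by $D$
but not by $F$. By \eqref{dep}, both have depth at most $\ell-h$, so
$T(C[s])$ and $T(C[t])$ are defined and equal for every $C\in F$. Thus a
member of $F$ that separates two terms also separates one of them from both
$s$ and $t$. In a largest $F$-separated subset of $S$, therefore, all members
but at most one are separated by $F$ from both $s$ and $t$. Remove the
exception, if there is one, and insert $s$ and $t$. The new set is larger and
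is $(F\cup\{D\})$-separated, which proves the claim.

Label each context of $E$ with $(h,v)$, where $h$ is its hole depth and $v$
is the value of $w_h$ just after it enters $E$. By the claim, the labels are
distinct. We show by induction on $h$ that $v>h$. This holds for $\hole$. If
$D=C[C_1]$ has hole depth $h$, then the label of $C$ shows that
$w_h\ge w_{h-1}\ge h$ before $D$ is added, and so $w_h>h$ afterwards. The
added contexts thus have distinct labels with $1\le h<v\le n$, and there are
$n(n-1)/2$ such pairs.\qed

\end{document}
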